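\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\scrH}{\mathcal{H}}
\newcommand{\opT}{\mathcal{T}}
\newcommand{\opA}{\mathcal{A}}
\newcommand{\fhat}{\hat f}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Sample complexity of kernel regression: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of McRae, Romberg, and Davenport on regression in a reproducing kernel Hilbert space. The original proof uses two matrix Chernoff bounds and a Talagrand-type inequality for unbounded empirical processes. Ours uses only linear algebra, one-variable calculus, and the inequalities of Jensen and Markov. Its main ingredient is a recursion for the expected traces of powers of a resolvent. For noiseless samples and for Gaussian noise, we obtain the theorem as published, with its constants. For general sub-exponential noise, we show that the published statement is false, because one sample-size condition omits a factor depending on the confidence level. We prove the published error bound with this factor restored.
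\end{abstract}

\section{Introduction}
Kernel methods search an infinite-dimensional function space, yet they often need no more data than a linear model with few parameters. McRae, Romberg, and Davenport \cite[Theorem 1]{MRD} made this precise in the theorem on which their study of regression on manifolds is built. Let $t_1\geq t_2\geq\cdots$ be the eigenvalues of the kernel, and suppose that its eigenfunctions are well spread out. Roughly, the theorem says that $n\gtrsim p\log p$ random samples with noise variance $\sigma^2$ give
\[
 \norm{\fhat-f^*}_{L_2}\lesssim \sqrt{t_{p+1}}\,\norm{f^*}_{\scrH}+\sigma\sqrt{p/n}
\]
with high probability, simultaneously for all $f^*$ in the reproducing kernel Hilbert space (RKHS) $\scrH$. Our aim is to prove this theorem from first principles.

The idea is easiest to see for trigonometric polynomials on the circle. Take the first $p$ Fourier modes, with $p$ odd, and let $G_n$ be their empirical Gram matrix at $n$ uniform random points. We need to know that $G_n$ has no eigenvalue near zero. Put $Q=(I+G_n)^{-1}$. By differentiating with respect to the weight of a single sample, we will show that
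\begin{equation}\label{eq:idea}
 \E\tr Q^q\leq\frac{\E\tr Q^{q-1}}{1+e^{-qp/n}}.
\end{equation}
The expected trace is at most $p$ to begin with, and it shrinks by a constant factor at each of the first $n/p$ steps. An eigenvalue of $G_n$ near zero would be an eigenvalue of $Q$ near one, whose powers shrink much more slowly. Such an eigenvalue is therefore unlikely once $n\gtrsim p\log p$.

For a general kernel, we replace $I$ by a diagonal matrix that penalizes high frequencies, and the same calculation treats the entire spectrum at once. This settles the noiseless case. To handle noise, we differentiate with respect to a single noise variable. Neither step calls on an outside concentration theorem.

One correction to the statement is unavoidable. For sub-exponential noise, \cite{MRD} imposes a second sample-size condition whose constant is claimed to be independent of the failure probability $\delta$. We give a counterexample to this claim and supply the missing dependence on $\delta$. All other hypotheses and all conclusions are unchanged.

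Section~\ref{sec:framework} fixes notation, and Section~\ref{sec:related} compares our argument with earlier ones. Section~\ref{sec:main} states the theorem and the counterexample. The whole proof of the theorem is in Appendix~\ref{app:main}, and the counterexample is verified in Appendix~\ref{app:example}.

\section{Framework and notation}\label{sec:framework}
\subsection{Kernel regression and interpolation}
Let $(S,\mu)$ be a probability space, and let $k$ be a positive definite kernel on $S$ with real RKHS $\scrH$. Write $k_x=k(\cdot,x)$, so that $f(x)=\ip{f}{k_x}_{\scrH}$. The data are $Y_i=f^*(X_i)+\xi_i$ for $1\leq i\leq n$, where $f^*\in\scrH$. For $\alpha\geq0$, the kernel estimate $\fhat$ minimizes
\[
 \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\alpha\norm{f}_{\scrH}^2
\]
over $\scrH$. When $\alpha=0$, we take the minimizer of least norm. The normal equations give
\begin{equation}\label{eq:estimator}
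 \fhat=(\opT_n+\alpha)^{-1}\frac1n\sum_{i=1}^nY_ik_{X_i},
 \qquad \opT_n=\frac1n\sum_{i=1}^nk_{X_i}\otimes k_{X_i},
\end{equation}
with a pseudoinverse if $\alpha=0$. Here $w\otimes w$ is the operator $f\mapsto\ip{f}{w}w$, and a scalar added to an operator denotes that multiple of the identity.

\subsection{Integral operator and eigenvalues}
As in \cite{MRD}, we assume a Mercer expansion $k(x,y)=\sum_\ell t_\ell v_\ell(x)v_\ell(y)$. The $t_\ell$ are positive and nonincreasing, the $v_\ell$ are orthonormal in $L_2=L_2(\mu)$, and the functions $\sqrt{t_\ell}\,v_\ell$ form an orthonormal basis of $\scrH$. If $\scrH$ is finite-dimensional, all sums stop at $\dim\scrH$, and we set the later eigenvalues to zero.

We regard the integral operator $\opT$, given by $\opT v_\ell=t_\ell v_\ell$, as an operator on $\scrH$. Then
\[
 \ip{\opT f}{f}_{\scrH}=\norm{f}_{L_2}^2,
 \qquad
 \ip{\opT_nf}{f}_{\scrH}=P_nf^2\coloneqq\frac1n\sum_{i=1}^nf^2(X_i).
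\]
We write $\preceq$ for the semidefinite order, $a\vee b$ for $\max\{a,b\}$, and $\norm{\xi}_{\psi_1}=\inf\{c>0:\E e^{\abs{\xi}/c}\leq2\}$ for the sub-exponential norm.

\section{Related work}\label{sec:related}
\subsection{Kernel regression via concentration inequalities}
The proof in \cite{MRD} splits $\scrH$ into the span of the first $p$ eigenfunctions and its complement. It applies a lower matrix Chernoff bound to the first part, as in \cite{CDL}, and an intrinsic-dimension upper Chernoff bound to the second \cite[Theorems 5.1.1 and 7.2.1]{Tropp}. Both are derived in \cite{Tropp} from Lieb's concavity theorem. The noise on each part is controlled by Adamczak's extension of Talagrand's inequality \cite{Adamczak}. The proof then solves coupled nonlinear inequalities for the $L_2$ and $\scrH$ errors. Related worst-case bounds for noiseless recovery also rely on matrix concentration; see \cite{KUV,MU} and the survey \cite{KU}.

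A more direct route compares $\opT_n+\lambda$ with $\opT+\lambda$ and then uses \eqref{eq:estimator} \cite{CDV,HKZ}. Our reduction of the theorem to two lemmas is this standard argument, and we condition on the design as Hsu, Kakade, and Zhang do \cite{HKZ}. Their analysis assumes sub-Gaussian noise and imports tail bounds for random matrices and quadratic forms. Up to constants, our two lemmas are also estimates of a familiar kind. What we contribute is a direct proof of each.

\subsection{Elementary methods}
The closest work in method is that of Mourtada and Rosasco \cite{MR}, who analyze ridge regression using exchangeability, the Sherman--Morrison formula, and operator convexity. They bound the expected error for a fixed target and $\alpha>0$, and they remark that such arguments generally do not give deviation bounds. We apply the leave-one-out idea to every power of the resolvent. This gives an exponential tail bound and uniformity in $f^*$, and it covers $\alpha=0$. We are not aware of an earlier use of the recursion \eqref{eq:idea}.

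Traces of resolvents were used to bound the smallest eigenvalue of a sample covariance matrix in the barrier argument of \cite{SV}. The sufficiency of a lower tail bound for least squares is emphasized in \cite{Oliveira}. Exchangeable pairs give another way to avoid Lieb's theorem \cite{MJCFT}.

Our treatment of the noise uses two ideas from Stein's method. The first is to compare $\E\xi h(\xi)$ with $\E h'(\xi)$, as in the zero-bias transformation \cite{GR}. The second is to turn such a comparison into a differential inequality for a moment generating function, as in \cite{Chatterjee}.

\section{Main theoretical results}\label{sec:main}
\subsection{Error bounds for RKHS regression}
Fix an integer $p$ with $1\leq p\leq\dim\scrH$. The following three assumptions are those of \cite{MRD}.

\begin{assumption}\label{as:iid}
The points $X_1,\dots,X_n$ are independent, each with law $\mu$.
\end{assumption}

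\begin{assumption}\label{as:eig}
For $\mu$-almost every $x$, $\sum_{\ell\leq p}v_\ell^2(x)\leq K_p$ and $\sum_{\ell>p}t_\ell v_\ell^2(x)\leq R_p$.
\end{assumption}
Integrating the first inequality shows that $K_p\geq p$.

\begin{assumption}\label{as:tail}
The numbers $\gamma,\gamma'\geq0$ satisfy $\sum_{\ell>p}t_\ell\leq\gamma p\,t_{p+1}$ and $R_p\leq\gamma'K_pt_{p+1}$.
\end{assumption}
This form of the assumption includes the case $\dim\scrH=p$, in which $t_{p+1}=0$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:iid}--\ref{as:tail}, let $\delta\in(0,1)$, put $u=\log(4/\delta)$, and suppose that
\begin{equation}\label{eq:n1}
 n\geq(7\vee3\gamma')K_p\log\frac{(2\vee4\gamma)p}{\delta}.
\end{equation}
\begin{enumerate}
\item Let $\alpha\geq0$, and let the samples be noiseless. With probability at least $1-\delta$, every $f^*\in\scrH$ satisfies
\[
 \norm{\fhat-f^*}_{L_2}\leq(\sqrt{2\alpha}+6\sqrt{t_{p+1}})\norm{f^*}_{\scrH}.
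\]
\item Let $\alpha\geq54t_{p+1}$. Let the $\xi_i$ be i.i.d.\ copies of a centered sub-exponential variable $\xi$ with variance $\sigma^2>0$, independent of the $X_i$. Suppose either that $\xi$ is Gaussian or that
\begin{equation}\label{eq:n2}
 \frac{n}{\log^2n}\geq10^4\,\Lambda\,(1\vee\gamma')\frac{K_p}{p}\frac{\norm{\xi}_{\psi_1}^2}{\sigma^2},
 \qquad\text{where }\Lambda=\frac{pu^2}{p+u}.
\end{equation}
With probability at least $1-2\delta$, every $f^*\in\scrH$ satisfies
\begin{equation}\label{eq:noisy}
 \norm{\fhat-f^*}_{L_2}\leq(\sqrt{2\alpha}+6\sqrt{t_{p+1}})\norm{f^*}_{\scrH}
 +4\Bigl(1+\frac{\sqrt\gamma}{8}\Bigr)\frac{\sqrt p+2\sqrt u}{\sqrt n}\,\sigma.
\end{equation}
\end{enumerate}
\end{theorem}

In \cite[Theorem 1]{MRD}, condition \eqref{eq:n2} appears with an unspecified universal constant $C$ in place of $10^4\Lambda$, and it is imposed on Gaussian noise as well. Since $\Lambda\leq u^2$, we recover that statement on any range $\delta\geq\delta_0$, with $C=10^4\log^2(4/\delta_0)$. Our proof also gives a bound on the effect of noise, \eqref{eq:three} below, that holds for every $\delta$ without condition \eqref{eq:n2}.

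\subsection{Dependence on the confidence level}
No single $C$ works for all $\delta$, even for a kernel of rank two:

\begin{proposition}\label{prop:example}
There is a kernel satisfying Assumptions~\ref{as:eig} and~\ref{as:tail} with $p=K_p=\gamma=\gamma'=1$ that has the following property. Let $\nu$ be a positive integer, and let $\log(4/\delta)=10^6\nu$, $\alpha=54t_2$, and $f^*=0$. For all sufficiently large $n$, condition \eqref{eq:n1} holds, and there is a bounded symmetric noise distribution with
\[
 \frac{n}{\log^2n}\geq\frac\nu2\,\frac{\norm{\xi}_{\psi_1}^2}{\sigma^2}
\]
for which \eqref{eq:noisy} fails with probability greater than $2\delta$.
\end{proposition}

Thus $C$ must grow at least like $\log(1/\delta)$, and $\Lambda$ has the optimal order when $p=1$. The gap in \cite{MRD} is in the last step of the proof of its Lemma 4. There, a remainder of order $\sqrt{K_p}\,\norm{\xi}_{\psi_1}u\log n/n$ is absorbed into $\sigma(\sqrt p+\sqrt u)/\sqrt n$, which requires the same factor $\Lambda$.

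The manifold results of \cite{MRD} come from inserting geometric estimates of $K_p$ and $R_p$ into the RKHS theorem, and any such estimates can be inserted into Theorem~\ref{thm:main} in the same way. We do not reprove the geometric estimates.\footnote{The pointwise Weyl bound \cite[Theorem 2]{MRD} needs a hypothesis beyond an upper bound on curvature. On a flat torus, the squared constant eigenfunction equals the reciprocal of the volume, which is unbounded as the torus shrinks.}

\section*{Broader Impact}
This work is theoretical. Its one practical caution is that error bounds based on the noise variance need more samples at high confidence levels when the noise contains rare, large errors.

\appendix

\section{Proof of the RKHS error bounds (Theorem~\ref{thm:main})}\label{app:main}
Write $\tau=t_{p+1}$ and $\psi=\norm{\xi}_{\psi_1}$. Assumptions~\ref{as:eig} and~\ref{as:tail} give, for every $c>0$ and almost every $x$,
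\begin{equation}\label{eq:dims}
 \sum_\ell\frac{t_\ell}{t_\ell+c\tau}\leq\Bigl(1+\frac\gamma c\Bigr)p,
 \qquad
 \sum_\ell\frac{t_\ell v_\ell^2(x)}{t_\ell+c\tau}\leq\Bigl(1+\frac{\gamma'}c\Bigr)K_p.
\end{equation}
The two sums equal $\tr[\opT(\opT+c\tau)^{-1}]$ and $\ip{(\opT+c\tau)^{-1}k_x}{k_x}_{\scrH}$. The inverse is bounded even when $\tau=0$, since $\scrH$ is then finite-dimensional.

We need one lemma for the sample locations and one for the noise.

\begin{lemma}\label{lem:design}
If \eqref{eq:n1} holds, then $\opT\preceq6\opT_n+36\tau$ with probability at least $1-\delta$. That is,
\begin{equation}\label{eq:design}
 \norm{f}_{L_2}^2\leq6P_nf^2+36\tau\norm{f}_{\scrH}^2\qquad\text{for all }f\in\scrH.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:noise}
Let the $\xi_i$ be i.i.d., centered, and sub-exponential, with variance $\sigma^2>0$. Put $b=0$ if they are Gaussian and $b=2\psi\log_2(9\psi^2/\sigma^2)$ otherwise. Let $w_1,\dots,w_n$ be fixed vectors of norm at most $M$ in a real Hilbert space, and let $\Sigma=\sum_iw_i\otimes w_i$. For every $u>0$, with probability at least $1-e^{-u}$,
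\[
 \norm[\Big]{\sum_i\xi_iw_i}\leq\sigma\sqrt{2\tr\Sigma}+2\sigma\sqrt{\norm{\Sigma}u}+3bMu.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix sample locations for which \eqref{eq:dims} and \eqref{eq:design} hold. By \eqref{eq:estimator}, the error $f^*-\fhat$ on noiseless data is $g=\alpha(\opT_n+\alpha)^{-1}f^*$. For $\alpha=0$, it is instead the projection $g$ of $f^*$ onto $\ker\opT_n$. In both cases $\norm{g}_{\scrH}\leq\norm{f^*}_{\scrH}$ and $P_ng^2\leq\frac\alpha4\norm{f^*}_{\scrH}^2$, where for $\alpha>0$ we use $\alpha^2x/(x+\alpha)^2\leq\alpha/4$ for $x\geq0$. Hence \eqref{eq:design} gives
\[
 \norm{g}_{L_2}^2\leq(\tfrac32\alpha+36\tau)\norm{f^*}_{\scrH}^2,
\]
which proves part 1.

For part 2, put $\opA=\opT_n+\alpha$. Since $\alpha\geq54\tau$, we have $\opT+288\tau\preceq6\opA$, and so $\opA^{-1}\preceq6(\opT+288\tau)^{-1}$. The noise adds to $\fhat$ a function that does not depend on $f^*$. Its $L_2$ norm is $\norm{\sum_i\xi_iw_i}_{\scrH}$, where $w_i=\frac1n\opT^{1/2}\opA^{-1}k_{X_i}$. Using $\opT_n\preceq\opA$ and $\opT\preceq6\opA$, we get
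\begin{align*}
 \Sigma&=\frac1n\opT^{1/2}\opA^{-1}\opT_n\opA^{-1}\opT^{1/2}\preceq\frac6n\opT(\opT+288\tau)^{-1},\\
 \norm{w_i}_{\scrH}^2&\leq\frac6{n^2}\ip{\opA^{-1}k_{X_i}}{k_{X_i}}_{\scrH}
 \leq\frac{36}{n^2}\ip{(\opT+288\tau)^{-1}k_{X_i}}{k_{X_i}}_{\scrH}.
\end{align*}
By \eqref{eq:dims} and Lemma~\ref{lem:noise}, with conditional probability at least $1-\delta/4$,
\begin{equation}\label{eq:three}
 \norm[\Big]{\sum_i\xi_iw_i}_{\scrH}
 \leq\sigma\sqrt{\frac{12(1+\gamma/288)p}{n}}+\sigma\sqrt{\frac{24u}{n}}
 +\frac{18bu}{n}\sqrt{(1+\gamma'/288)K_p}.
\end{equation}
The last term vanishes for Gaussian noise. Otherwise, since $n>4$, $\Lambda\geq1/2$, and $K_p\geq p$, condition \eqref{eq:n2} implies $9\psi^2/\sigma^2\leq n$, so $b\leq2\psi\log_2n$. By \eqref{eq:n2} again, the last term is at most
\[
 \frac{53\psi u\log n}{n}\sqrt{(1\vee\gamma')K_p}\leq0.53\,\sigma\sqrt{\frac{p+u}{n}}.
\]
Since $\sqrt{12}+0.53<4$ and $\sqrt{24}+0.53<8$, adding the bound on $\norm{g}_{L_2}$ gives \eqref{eq:noisy}.
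\end{proof}

\subsection{Proofs of key lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:design}]
It suffices to prove the lemma on $\operatorname{span}\{v_1,\dots,v_r\}$ for each finite $r\leq\dim\scrH$. Indeed, the corresponding events decrease with $r$, and \eqref{eq:design} extends from the union of these spaces to $\scrH$ by continuity. Define
\[
 z_i=(v_\ell(X_i))_{\ell\leq r},\qquad
 D=\operatorname{diag}(1+6\tau/t_\ell)_{\ell\leq r},\qquad
 Q=\Bigl(D+\frac1n\sum_{i=1}^nz_iz_i^\top\Bigr)^{-1}.
\]
For $f=\sum_{\ell\leq r}a_\ell v_\ell$, we have $a^\top Q^{-1}a=\norm{f}_{L_2}^2+6\tau\norm{f}_{\scrH}^2+P_nf^2$. The desired event is therefore $\norm{Q}\leq6/7$.

Put $N=5\log((2\vee4\gamma)p/\delta)>3$. We have $\E z_iz_i^\top=I\preceq D$. Since $\frac17+\frac1{18}<\frac15$ and $\frac12+\frac1{24}=\frac{13}{24}$, condition \eqref{eq:n1} and the bounds \eqref{eq:dims} with $c=6$ give, almost surely,
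\[
 z_i^\top D^{-1}z_i\leq\frac nN,
 \qquad
 \tr Q\leq\tr D^{-1}\leq\frac{13}{24}(2\vee4\gamma)p=\frac{13}{24}\,\delta e^{N/5}.
\]

We now vary the weight of the last sample. For $s\in[0,1]$, let $Q_s$ be $Q$ with $z_nz_n^\top$ replaced by $sz_nz_n^\top$, and put $m_j(s)=z_n^\top Q_s^jz_n$. By Cauchy--Schwarz, $m_j$ is log-convex in $j$, so $m_jm_{q+1-j}\leq m_1m_q$ for $1\leq j\leq q$. Also $m_1\leq n/N$, because $Q_s\preceq D^{-1}$. From $Q_s'=-\frac1nQ_sz_nz_n^\top Q_s$ and the product rule,
\[
 m_q'=-\frac1n\sum_{j=1}^qm_jm_{q+1-j}\geq-\frac qN\,m_q,
 \qquad\text{so}\qquad m_q(1)\geq e^{-q/N}m_q(0).
\]
The matrix $Q_0$ is independent of $z_n$, and its ordered eigenvalues dominate those of $Q$ because $Q_0\succeq Q$. Thus $\E m_q(0)=\E\tr Q_0^q\geq\E\tr Q^q$. Expanding $Q^{-1}$ in $\tr(Q^{-1}Q^q)$ and using the symmetry of the samples, we obtain the recursion
\begin{align*}
 \E\tr Q^{q-1}&=\E\tr(DQ^q)+\E m_q(1)\\
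 &\geq(1+e^{-q/N})\E\tr Q^q\geq2e^{-q/(2N)}\E\tr Q^q.
\end{align*}

Iterate this up to $q=\lfloor N\rfloor$. By Markov's inequality and $7/12<e^{-1/2}$,
\[
 \P\bigl(\norm{Q}>\tfrac67\bigr)
 \leq\bigl(\tfrac76\bigr)^q\E\tr Q^q
 \leq\tfrac76(\E\tr Q)\prod_{j=2}^q\tfrac7{12}e^{j/(2N)}
 \leq\tfrac{91}{144}\,\delta\exp\Bigl(\frac N5-\sum_{j=2}^q\frac{N-j}{2N}\Bigr).
\]
Finally, $2\sum_{j=2}^q(N-j)=(N-1)(N-2)+(N-q)(q+1-N)\geq(N-1)(N-2)$. The exponent is therefore at most $\frac34-\frac N{20}-\frac1{2N}\leq\frac34-\frac1{\sqrt{10}}<0.44$, and $\frac{91}{144}e^{0.44}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We first show that
\begin{equation}\label{eq:stein}
 \E\xi h(\xi)\leq2\sigma^2\E h'(\xi)
\end{equation}
whenever $h'>0$ and $\log h'$ is Lipschitz with constant at most $1/b$. For Gaussian $\xi$ we read $1/b=\infty$, and integration by parts gives $\E\xi h(\xi)=\sigma^2\E h'(\xi)$. In general, $\E e^{\abs{\xi}/\psi}\leq2$ implies $\sigma\leq\sqrt2\,\psi$. Together with $x^2\leq16e^{-2}e^{x/2}$ for $x\geq0$, this gives
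\[
 \E\xi^2e^{(\abs{\xi}+\sigma)/(2\psi)}\leq32e^{-2+1/\sqrt2}\psi^2\leq9\psi^2.
\]
Apply Jensen's inequality to the concave function $x^{2\psi/b}$, under the probability measure with density $\xi^2/\sigma^2$. It yields $\E\xi^2e^{(\abs{\xi}+\sigma)/b}\leq\sigma^2(9\psi^2/\sigma^2)^{2\psi/b}=2\sigma^2$. Hence
\[
 \E\xi h(\xi)=\E\xi(h(\xi)-h(0))\leq h'(0)\E\xi^2e^{\abs{\xi}/b}\leq2\sigma^2h'(0)e^{-\sigma/b}.
\]
Since $\E h'(\xi)\geq h'(0)\E e^{-\abs{\xi}/b}\geq h'(0)e^{-\sigma/b}$, this proves \eqref{eq:stein}.

We may assume that no $w_i$ is zero. Put $W=\sum_i\xi_iw_i$ and $Z=\norm{W}$, and let $s\geq0$ satisfy $3bMs\leq1$. All expectations below are finite, since $Z\leq M\sum_i\abs{\xi_i}$. Hold the other noise variables fixed, and regard $h=\ip{w_i}{W}e^{sZ}$ as a function of $\xi_i$. With $y=\ip{w_i}{W}/\norm{w_i}$, we have $dy/d\xi_i=\norm{w_i}$ and $Z=\sqrt{y^2+\rho^2}$ for a constant $\rho$. Thus
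\[
 h'=\norm{w_i}^2\,(1+sy^2/Z)\,e^{sZ},
\]
where $y^2/Z$ is read as zero at $Z=0$. As functions of $y$, the quantities $Z$ and $y^2/Z$ are $1$-Lipschitz and $2$-Lipschitz, respectively. So $\log h'$ is $3sM$-Lipschitz in $\xi_i$, and \eqref{eq:stein} applies. Summing over $i$ and using $\sum_i\ip{w_i}{W}^2\leq\norm{\Sigma}Z^2$, we get
\[
 \E Z^2e^{sZ}=\sum_i\E\xi_i\ip{w_i}{W}e^{sZ}
 \leq2\sigma^2\E\bigl[(\tr\Sigma+s\norm{\Sigma}Z)e^{sZ}\bigr].
\]
Let $\varphi(s)=\log\E e^{sZ}$. Dividing by $\E e^{sZ}$ and applying Cauchy--Schwarz gives $(\varphi')^2\leq2\sigma^2(\tr\Sigma+s\norm{\Sigma}\varphi')$, so $\varphi'\leq\sigma\sqrt{2\tr\Sigma}+2\sigma^2\norm{\Sigma}s$. Integrate from $\varphi(0)=0$ and apply Markov's inequality. For $s>0$, with probability at least $1-e^{-u}$,
\[
 Z\leq\frac{\varphi(s)+u}{s}\leq\sigma\sqrt{2\tr\Sigma}+\sigma^2\norm{\Sigma}s+\frac us.
\]
The choice $1/s=3bM+\sigma\sqrt{\norm{\Sigma}/u}$ gives the stated bound.
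\end{proof}

\section{Proof of the counterexample (Proposition~\ref{prop:example})}\label{app:example}
\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $\mu$ be uniform on $S=\{-1,1\}$, and let $k(x,y)=1+xy/108$. Then $v_1=1$, $v_2(x)=x$, $t_1=1$, and $t_2=1/108$. The assumptions hold with $p=K_p=\gamma=\gamma'=1$ and $R_p=t_2$, and we have $\alpha=1/2$. Condition \eqref{eq:n1} reads $n\geq7u$, where $u=10^6\nu$.

Let $\xi$ equal each of $1$ and $-1$ with probability $\nu/(2n)$, and let it be zero otherwise. Then $\sigma^2=\nu/n$ and $\psi=1/\log(1+n/\nu)$. Therefore $n\sigma^2/(\psi^2\log^2n)\to\nu$, and both sample-size conditions in the proposition hold for large $n$.

Write $\fhat(x)=a+cx$, so that $\norm{\fhat}_{\scrH}^2=a^2+108c^2$. The normal equation for $a$ gives
\[
 \frac1n\sum_i\xi_i=\frac32a+\frac cn\sum_iX_i\leq2\sqrt{a^2+c^2}=2\norm{\fhat}_{L_2}.
\]
Thus \eqref{eq:noisy} would imply $\sum_i\xi_i\leq9(1+2\sqrt u)\sqrt\nu\leq27000\nu$. On the other hand, for $j=28000\nu$,
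\[
 \P\Bigl(\sum_i\xi_i=j\Bigr)\geq\binom nj\Bigl(\frac{\nu}{2n}\Bigr)^j\Bigl(1-\frac\nu n\Bigr)^{n-j}
 \longrightarrow e^{-\nu}\frac{(\nu/2)^j}{j!}\qquad(n\to\infty).
\]
Since $j!\leq j^j$ and $56000<e^{11}$, the limit is at least $e^{-308001\nu}$. This exceeds $8e^{-10^6\nu}=2\delta$.
\end{proof}

\end{document}
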